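# Matrix Coherence and Exact Nyström Recovery by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström method approximates a positive semidefinite matrix from a sample of its columns. Talwalkar and Rostamizadeh showed that a matrix of rank $r$ and coherence $\mu$ is recovered exactly, with probability at least $1-\delta$, from $O(r\mu^2\log(r/\delta))$ uniformly sampled columns. Their proof and its later refinements rest on concentration inequalities for random matrices. We give a short, self-contained proof that needs none. A trace identity shows that each new column shrinks the expected number of missing dimensions by a fixed factor, and Markov's inequality completes the argument. The proof covers sampling with and without replacement, and shows that $r\mu^2\log(r/\delta)$ columns suffice. For sampling with replacement, an example matches our bound on the failure probability to within a factor of two.

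## 1 Introduction

Kernel methods work with an $n\times n$ matrix $G$ that is often too large to store or factor. The Nyström method (Williams and Seeger, 2000) replaces $G$ by an approximation built from $l\ll n$ of its columns, usually chosen uniformly at random. Low rank alone does not make this succeed, because the information in $G$ may sit in a few columns that the sample misses. Talwalkar and Rostamizadeh (2010, Thm. 3) proved that low coherence removes this obstacle. If $G$ has rank $r$ and its singular vectors have coherence $\mu$, then the approximation is exact with probability at least $1-\delta$ once

$$l\ \ge\ r\mu^2\max\big(C_1\log r,\ C_2\log(3/\delta)\big), \tag{1}$$

where $C_1$ and $C_2$ are unspecified positive constants.

The difficulty lies in showing that $l$ random rows of an $n\times r$ matrix with orthonormal columns span $\mathbb{R}^r$. The original proof deduces this from a theorem of Candès and Romberg (2007), which relies on a lemma of Rudelson (1999) and on Talagrand's concentration inequality. The simplest later proof that we know is due to Gittens (2011); see also Ipsen and Wentworth (2014) for the sampling step. It uses the matrix Chernoff bound, which is derived from Lieb's concavity theorem (Tropp, 2012) and needs a further comparison argument for sampling without replacement. Both routes estimate the smallest singular value of the sampled rows. Exact recovery only requires that this value be nonzero.

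In this work, we follow the dimension of the span of the sampled rows. While $d$ dimensions are missing, at least a fraction $d/(r\mu^2)$ of all rows lie outside the span. Each draw therefore multiplies the expected value of $d$ by at most $1-1/(r\mu^2)$, and (1) follows with $C_1=C_2=2$. The only tools are the singular value decomposition, the trace of a projection and Markov's inequality.

The ingredients have precedents. The closest is the analysis of rejection samplers for determinantal point processes by Dereziński *et al.* (2019) and Barthelmé *et al.* (2023), which builds on the algorithm of Hough *et al.* (2006). They show that $O(r\log r)$ rows drawn in proportion to their squared norms are likely to contain a determinantal sample, and hence a basis. Their acceptance probability comes from the same trace identity that we use, and Barthelmé *et al.* then apply a tail bound for sums of geometric variables. Our argument treats uniform sampling directly, and dispenses with the determinantal process, the rejection step and the tail bound. Tracking the rank deficiency of a random sample is familiar from matroid sampling (Karger, 1998; Călinescu *et al.*, 2009). The passage from a contracting expectation to a failure probability is the multiplicative drift argument, in the form given by Doerr and Goldberg (2010).

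Our contribution is to combine these ideas into an elementary proof of the exact recovery theorem. We do not claim a new sample size, since $r\mu^2\log(r/\delta)$ can also be extracted from the limiting case of the matrix Chernoff bound.

Section 2 fixes notation and recalls the Nyström method and coherence. Section 3 contains the whole proof. Section 4, which the proof does not use, shows by an example that little is lost in the bound.

## 2 Preliminaries

Throughout, $G\in\mathbb{R}^{n\times n}$ is symmetric positive semidefinite (SPSD) of rank $r\ge1$. Its thin singular value decomposition (SVD) is $G=V_r\Sigma_rV_r^\top$, where $V_r\in\mathbb{R}^{n\times r}$ has orthonormal columns and $\Sigma_r$ is diagonal with positive diagonal entries. We write $v_1,\dots,v_n\in\mathbb{R}^r$ for the rows of $V_r$, viewed as column vectors, so that

$$\sum_{i=1}^n v_iv_i^\top=V_r^\top V_r=I_r. \tag{2}$$

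The Euclidean norm is $\|\cdot\|$, the pseudo-inverse of $A$ is $A^+$, and logarithms are natural.

### 2.1 Nyström method

Draw indices $i_1,\dots,i_l$ uniformly from $\{1,\dots,n\}$, either with replacement or, if $l\le n$, without. Let $C\in\mathbb{R}^{n\times l}$ consist of the corresponding columns of $G$, and let $W\in\mathbb{R}^{l\times l}$ have entries $W_{st}=G_{i_si_t}$. The rank-$k$ Nyström approximation is

$$\widetilde G_k=CW_k^+C^\top,$$

where $W_k$ is a best approximation to $W$ of rank at most $k$. The choice $k=l$ gives the untruncated approximation $CW^+C^\top$.

Put $X=\Sigma_r^{1/2}V_r^\top\in\mathbb{R}^{r\times n}$, and let $X_1=\Sigma_r^{1/2}[\,v_{i_1}\ \cdots\ v_{i_l}\,]$ be the matrix of its sampled columns. Then

$$G=X^\top X,\qquad C=X^\top X_1,\qquad W=X_1^\top X_1. \tag{3}$$

### 2.2 Coherence

We use the same notion of coherence as Talwalkar and Rostamizadeh (2010).

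**Definition 1** (Coherence)**.** *The coherence of $V_r$ is $\mu(V_r)=\sqrt n\,\max_{i,j}|(V_r)_{ij}|$.*

Coherence enters the proof only through the lengths of the rows. Define $\tau=n\max_i\|v_i\|^2$, so that $\tau/r$ is the coherence in the sense of Candès and Recht (2009). The squared lengths sum to $r$ by (2), and each row has $r$ entries of magnitude at most $\mu(V_r)/\sqrt n$. Hence

$$r\ \le\ \tau\ \le\ r\mu^2(V_r). \tag{4}$$

## 3 Low-rank, low-coherence bounds

We first check that a spanning sample gives exact recovery, and then bound the probability that the sample fails to span.

### 3.1 Exactness for a spanning subset

The first step is a known fact, usually stated under the equivalent hypothesis $\operatorname{rank}(W)=r$. We prove it so that the argument depends on no outside result.

**Theorem 1** (Kumar *et al.*, 2009, Thm. 3)**.** *If $v_{i_1},\dots,v_{i_l}$ span $\mathbb{R}^r$ and $k\ge r$, then $\widetilde G_k=G$.*

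*Proof.* The $r\times l$ matrix $X_1$ has rank $r$. So in its thin SVD $X_1=UDQ^\top$, the $r\times r$ matrix $U$ is orthogonal, $D$ is invertible, and $Q^\top Q=I_r$. The matrix $W=QD^2Q^\top$ has rank $r\le k$, which gives $W_k^+=W^+=QD^{-2}Q^\top$. By (3),

$$\widetilde G_k=X^\top\big(X_1W^+X_1^\top\big)X=X^\top UU^\top X=G. \qquad\square$$

### 3.2 Probability of choosing a spanning subset

The next statement takes the place of matrix concentration.

**Theorem 2.** *Under uniform sampling, with or without replacement,*

$$\Pr\big[v_{i_1},\dots,v_{i_l}\text{ do not span }\mathbb{R}^r\big]\ \le\ r\,(1-1/\tau)^l. \tag{5}$$

*Proof.* Let $S_t$ be the span of $v_{i_1},\dots,v_{i_t}$, and let $d_t=r-\dim S_t$, so that $d_0=r$. Fix $t<l$ and condition on the first $t$ draws. Let $P$ be the orthogonal projection onto $S_t^\perp$, and let $N$ be the number of indices $i$ with $v_i\notin S_t$. By (2),

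$$d_t=\operatorname{tr}P=\sum_{i=1}^n v_i^\top Pv_i\ \le\ N\,\frac{\tau}{n}, \tag{6}$$

because a term vanishes when $v_i\in S_t$ and is otherwise at most $\|v_i\|^2\le\tau/n$.

None of these $N$ indices has been drawn yet. So, under either sampling scheme, the next draw is one of them with probability at least $N/n\ge d_t/\tau$. In that case $d_{t+1}=d_t-1$, and otherwise $d_{t+1}=d_t$. Thus

$$\mathbb{E}[d_{t+1}\mid i_1,\dots,i_t]\ \le\ (1-1/\tau)\,d_t .$$

Since $\tau\ge1$, we may take expectations and iterate. Markov's inequality then gives

$$\Pr[d_l\ge1]\ \le\ \mathbb{E}[d_l]\ \le\ r(1-1/\tau)^l. \qquad\square$$

### 3.3 Sampling bound

The theorem of Talwalkar and Rostamizadeh now follows, with explicit constants.

**Theorem 3.** *Let $G\in\mathbb{R}^{n\times n}$ be SPSD of rank $r$ with singular vectors $V_r$, let $0<\delta<1$, and let $l\ge k\ge r$. Form $\widetilde G_k$ from $l$ columns sampled uniformly, with or without replacement. If $l\ge\tau\log(r/\delta)$, and in particular if*

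$$l\ \ge\ r\mu^2(V_r)\max\big(2\log r,\ 2\log(3/\delta)\big), \tag{7}$$

*then $\widetilde G_k=G$ with probability at least $1-\delta$.*

*Proof.* If $l\ge\tau\log(r/\delta)$, then Theorems 1 and 2 give

$$\Pr[\widetilde G_k\ne G]\ \le\ r(1-1/\tau)^l\ \le\ re^{-l/\tau}\ \le\ \delta .$$

Condition (7) implies $l\ge\tau\log(r/\delta)$, by (4) and the inequality $\max(2a,2b)\ge a+b$. $\square$

## 4 An extremal example

In this section we compare (5) with the true failure probability on one family of matrices, under sampling with replacement. The family is the usual block example that reduces to coupon collecting; versions appear in Candès and Tao (2009) and Barthelmé *et al.* (2023). We rotate it by a Hadamard matrix so that it is also extremal for Definition 1.

### 4.1 Coherence of the example

Let $r\ge2$ be a power of two, and let $h_1,\dots,h_r\in\{\pm1\}^r$ be the mutually orthogonal rows of a Hadamard matrix. Take disjoint blocks $B_1,\dots,B_r\subseteq\{1,\dots,n\}$ of a common size $m\ge1$. Set $v_i=h_j/\sqrt{mr}$ for $i\in B_j$, and set $v_i=0$ for $i$ outside the blocks. Then $\sum_iv_iv_i^\top=\frac1r\sum_jh_jh_j^\top=I_r$, so these are the rows of a matrix $V_r$ with orthonormal columns. Moreover,

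$$\tau=n/m=r\mu^2(V_r).$$

Let $G=V_r\Sigma_rV_r^\top$, with any positive singular values.

### 4.2 Failure probability

Write $\lambda=r(1-1/\tau)^l$. Section 3 bounds the failure probability by $\min(1,\lambda)$.

**Theorem 4.** *For this matrix $G$, sampling with replacement, and any $l\ge k\ge r$,*

$$\Pr[\widetilde G_k\ne G]\ \ge\ \frac{\lambda}{1+\lambda}\ \ge\ \frac12\min(1,\lambda).$$

*Proof.* Here $d_l$ is the number of blocks that the sample misses. If $d_l\ge1$, then $\operatorname{rank}(\widetilde G_k)\le\operatorname{rank}(X_1)<r$, and recovery fails. A given block is missed with probability $(1-1/\tau)^l$, so $\mathbb{E}[d_l]=\lambda$. Two given blocks are both missed with probability $(1-2/\tau)^l\le(1-1/\tau)^{2l}$, so $\mathbb{E}[d_l^2]\le\lambda+\lambda^2$. By the Cauchy–Schwarz inequality,

$$\Pr[d_l\ge1]\ \ge\ \frac{(\mathbb{E}[d_l])^2}{\mathbb{E}[d_l^2]}\ \ge\ \frac{\lambda}{1+\lambda}.$$

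The second inequality of the theorem holds because $1+\lambda\le2\max(1,\lambda)$. $\square$

## 5 Conclusion and future work

We have proved the coherence-based exact recovery theorem for the Nyström method from one counting inequality, namely (6): a subspace of codimension $d$ misses at least a fraction $d/\tau$ of the rows of $V_r$. The same lines handle sampling with and without replacement and give explicit constants. On the example of Section 4, the resulting bound on the expected number of missing dimensions holds with equality.

The argument says nothing about how well conditioned the sampled rows are. Exact recovery does not need that information, but the error bounds of Gittens (2011) for full-rank matrices use it. It would be interesting to know whether those bounds have an equally short proof.
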